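# Removing chance imbalance with nonnegative weights in randomized trials: finite-sample guarantees for arbitrary covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Weighting can adjust a randomized trial for baseline covariates without using the outcomes, without extrapolating, and with exact balance of covariate means. Its justification has rested mainly on large-sample theory and simulation. We give a finite-sample theory for trials in which patients are assigned independently with known probabilities, with no assumption on the covariates. Under 1:1 allocation, with $N$ patients and a covariate matrix of rank $d$, two quadratic programs produce nonnegative weights that balance the covariates exactly and retain, on average, the total weight of at least $N-2d$ patients. The weighted imbalance in any other baseline variable is sub-Gaussian, with at most the variance that randomization gives to its least squares residual. For bounded outcomes and $d/N\to\kappa\in(0,1/2)$, the mean squared error is to first order at most $(1-2\kappa)^{-2}$ times that of an oracle linear adjustment. No outcome-free, nonnegative, exactly balancing rule has a smaller worst-case factor. The target is a convex average of individual effects. It equals the average treatment effect when the effect is constant, and is within $O_p(d/N)$ of it otherwise. In contrast, we construct 1:1 trials with no treatment effect in which logistic overlap weighting inflates the mean squared error of the unadjusted estimator by a factor of at least $\sqrt d$, up to logarithms.

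## 1 Introduction

Randomization balances the arms of a trial on average, but any one allocation leaves some imbalance in prognostic covariates. Weighting corrects this imbalance in a way that can be fixed before the outcomes are unblinded.[1,2] When the weights are nonnegative, each weighted arm is a probability distribution. Estimated risks then stay between zero and one, and the same weights serve for every endpoint.[3]

Zeng et al.[4] proposed overlap weighting[5] (OW) for this purpose. With a logistic propensity score model, OW equalizes the covariate means of the two arms exactly. They argued from a linear outcome model that this should improve precision in small trials, and their simulations supported the claim. The argument leaves a basic question open. Randomization protects against imbalance in every baseline variable, including unmeasured ones and nonlinear functions of the measured ones. Fitted weights depend on the realized allocation, so they might remove imbalance from some variables only to create it in others. Can chance imbalance be removed by nonnegative weights without losing this protection, and at what cost?

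At the design stage, the corresponding concern is Efron's accidental bias,[6] and the Gram–Schmidt walk design[7] gives a finite-sample answer. At the analysis stage, most of the theory concerns regression. Analysis of covariance (ANCOVA) has been justified for a fixed number of covariates,[8] and for a growing number under conditions on the leverages.[9] Leave-one-out adjustments are exactly unbiased, and some have exact variance formulas.[10,11] However, the weights implied by regression can be negative.[12] Recent results on calibration weights in treatment comparisons are asymptotic.[3,13] In particular, Irish et al.[3] take a fixed number of bounded covariates, so that the nonnegativity constraints are eventually inactive. With a number of covariates proportional to $N$, the theory of linear separation says when balancing weights exist,[14,15] but not what they do to other variables. We know of no finite-sample guarantee of this kind for nonnegative, exactly balancing weights with arbitrary covariates.

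In this paper we provide one for independent assignment with known probabilities. Section 2 introduces the *projected overlap weights* (POW). Section 3 shows that they control the imbalance in every variable, and that under 1:1 allocation each covariate costs at most the weight of two patients. Least squares, which allows negative weights, costs one. We show that the factor two cannot be improved. Section 4 shows that exact balance alone gives no such guarantee: for some configurations of $p$ covariates, logistic OW is worse than no adjustment by a factor of at least $\sqrt p$, up to logarithms. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Exact balancing weights for covariate adjustment

### 2.1 The Exact Balancing Rules

Patient $i=1,\dots,N$ has potential outcomes $Y_i(1),Y_i(0)$, individual effect $\tau_i=Y_i(1)-Y_i(0)$, and $p$ baseline covariates. All of these are fixed. The average treatment effect (ATE) is $\tau=N^{-1}\sum_i\tau_i$. Let $X$ be the matrix whose columns are the intercept and the covariates, with rows $X_i^T$ and rank $d\le p+1$.

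The assignments $Z_i\in\{0,1\}$ are independent, with known probabilities $e_i=\Pr(Z_i=1)\in(0,1)$, and we observe $Y_i=Y_i(Z_i)$. Write
$$h_i=e_i(1-e_i),\qquad W=\sum_{i=1}^N h_i,\qquad a=\max_i\max(e_i,1-e_i).$$
Simple randomization has $e_i=r$ for all $i$. Under 1:1 allocation, $r=a=1/2$ and $W=N/4$.

An *exact balancing rule* computes weights $w_i\ge0$ from $X$, $Z$ and possibly auxiliary random numbers, but not from the outcomes, such that
$$X^Tv=0,\qquad\text{where } v_i=(2Z_i-1)w_i. \tag{1}$$
Because $X$ includes the intercept, both arms have the same total weight $S=\|v\|_1/2$. The difference of weighted means is
$$\hat\tau=v^TY/S,$$
and we set $\hat\tau=0$ if $S=0$. Logistic OW is the rule $v=Z-\hat e$, where $\hat e$ holds the fitted probabilities. For that rule, (1) is the score equation.

For a fixed vector $m\in\mathbb R^N$, such as a baseline variable or a potential outcome, $v^Tm$ is its weighted imbalance. Define
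$$V(m)=\min_\beta\sum_{i=1}^N h_i(m_i-X_i^T\beta)^2,\qquad \mathrm{RSS}(m)=\min_\beta\|m-X\beta\|^2.$$
The overlap weights based on the true probabilities, $v=Z-e$, have $E(S)=W$ but need not satisfy (1). An oracle who knew $m$ and subtracted its best linear predictor would reduce the variance of their imbalance to $V(m)$. We seek a rule that attains $V(m)$ for all $m$ at once and keeps $S$ close to $W$.

### 2.2 The Projected Overlap Weights

For $\varepsilon\in\{-1,0,1\}^N$, define the convex cone
$$K(\varepsilon)=\{u\in\mathbb R^N:\ X^Tu=0,\ \ u_i\in\varepsilon_i[0,\infty)\text{ for all }i\}.$$
Let $\Pi_C$ denote Euclidean projection onto a closed convex set $C$. One replicate of POW is computed as follows.

1. Retain each patient independently with probability $|Z_i-e_i|/a$. Put $\varepsilon_i=2Z_i-1$ for retained patients and $\varepsilon_i=0$ for the others. Under 1:1 allocation everyone is retained.
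2. Draw a vector $g$ of independent uniform signs, independently of everything else.
3. Solve two quadratic programs, and set
$$v=a\{\Pi_{K(\varepsilon)}(g)+\Pi_{K(\varepsilon)}(-g)\}. \tag{2}$$

The final weights average $B\ge1$ replicates, drawn independently given $Z$. We allow $B=\infty$, meaning the conditional expectation of (2) given $Z$. For every $B$ the result is an exact balancing rule. If the constraint $X^Tu=0$ were dropped, (2) would equal $a\varepsilon$, whose conditional expectation is $Z-e$. This explains the name.

The construction rests on a distributional identity. For a set $T$ of patients, let $I_T$ be the diagonal matrix indicating $T$, let $H_T$ be the orthogonal projector onto the column space of $I_TX$, and put $P_T=I_T-H_T$. Thus $P_Ty$ holds the residuals from regressing $y$ on the covariates within $T$, with zeros elsewhere.

**Lemma 1** (Half-sample identity). *Fix $y\in\mathbb R^N$ and a set $J$ of patients. Let $\varepsilon_i$ be independent uniform signs on $J$ and zero elsewhere. Let $T$ contain each element of $J$ independently with probability $1/2$. Then $\Pi_{K(\varepsilon)}(y)$ has the same distribution as $P_Ty$.*

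It is known that sign-constrained quadratic weighting amounts to least squares on a trimmed sample.[16] Lemma 1 says that, for a target $y$ chosen independently of the allocation, the trimmed sample can be treated as a random half. The geometric fact behind it is the classical additivity of metric projections.[17] Close relatives are the partition theorem of Samelson et al.[18] and the counting identity for hyperplane arrangements of Lofano and Paolini[19] and Kabluchko.[20]

To see why the identity helps, consider 1:1 allocation. The vector $2\Pi_{K(\varepsilon)}(g)-g$ is distributed as $(2P_T-I)g$. Since $2P_T-I$ is a reflection, this vector has the same covariance matrix as $g$, whatever the covariates. The same holds with $-g$ in place of $g$. Adding the two vectors cancels the terms $\mp g$ and leaves $4v$.

## 3 Efficiency Considerations and Interval Estimation

### 3.1 Imbalance and Total Weight

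The following theorem is our main result. It is proved, together with Lemma 1, in Appendix A. Expectations are over the assignments and the auxiliary random numbers.

**Theorem 1** (Finite-sample guarantee for projected overlap weighting). *Suppose that assignments are independent with known probabilities. For every $X$, every $m\in\mathbb R^N$ and every $1\le B\le\infty$, POW satisfies the following.*

*(a) $E(v)=0$, and*
$$E(v^Tm)^2\le\Big(1+\frac{2a-1}{B}\Big)V(m).$$
*In particular, $E(v^Tm)^2\le V(m)$ if the allocation is 1:1 or if $B=\infty$.*

*(b) $E\exp(v^Tm)\le\exp\{a^2\,\mathrm{RSS}(m)/2\}$. Under 1:1 allocation this bound is $\exp\{V(m)/2\}$.*

*(c) $E(S)\ge W-ad$, and for every $s>0$,*
$$\Pr(S\le W-ad-s)\le\exp\{-s^2/(10aW)\}.$$

*(d) $E(v^TY)=\sum_i\pi_i\tau_i$, where the numbers $\pi_i$ do not depend on the outcomes, $0\le\pi_i\le h_i$, and $\sum_i(h_i-\pi_i)\le ad$.*

The theorem allows outliers, rare categories and leverages equal to one. Under 1:1 allocation, part (c) reads $E(S)\ge(N-2d)/4$, against $N/4$ with no adjustment. For comparison, ANCOVA without interactions corresponds to $v=(I-H)(Z-e)$, where $H$ is the hat matrix of $X$. It has imbalance variance $V(m)$ and expected total weight $(N-d)/4$ per arm, but its weights may be negative. Part (d) says that the tilting function[5] of POW is obtained from that of the overlap population by removing a mass of at most $ad$.

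### 3.2 Treatment Effects

Now let $e_i=r$ for all $i$. Put $q=\min(r,1-r)$ and
$$m=(1-r)Y(1)+rY(0),\qquad \omega_i=w_i\{rZ_i+(1-r)(1-Z_i)\}.$$
Since $Y_i=m_i+(Z_i-1+r)\tau_i$ and $\sum_i\omega_i=S$, every exact balancing rule satisfies, when $S>0$,
$$\hat\tau=\tau^w+\frac{v^Tm}{S},\qquad \tau^w=\frac{\sum_i\omega_i\tau_i}{\sum_i\omega_i}. \tag{3}$$
We set $\tau^w=\tau$ when $S=0$. The weighted effect $\tau^w$ is a convex average of individual effects, with observed, random weights. It equals the ATE whenever the effect is constant.

The benchmark for (3) is the oracle variance $\mathrm{RSS}(m)/\{r(1-r)N^2\}$. This is the variance of the Horvitz–Thompson estimator after the best fixed linear adjustment. Under standard conditions it is also the large-sample variance of ANCOVA with interactions.[8,10] The next result is proved in Appendix B.

**Proposition 1** (Error of the POW estimator). *Assume simple randomization, and let $N_*=N-d/q$.*

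*(a) Suppose that $N_*>0$, that the potential outcomes lie in $[0,1]$, and that $r=1/2$ or $B=\infty$. For every $0<\delta<1$,*
$$E(\hat\tau-\tau^w)^2\le\frac{\mathrm{RSS}(m)}{r(1-r)(1-\delta)^2N_*^2}+4\exp\Big(-\frac{\delta^2qN_*^2}{10N}\Big).$$

*(b) Suppose that $r=1/2$. For arbitrary outcomes and every $B$,*
$$E\{S\,|\tau^w-\tau|\}\le\tfrac32\,d\,\max_i|\tau_i-\tau|.$$
*If in addition $d=o(\sqrt N)$, the effects are uniformly bounded and $\mathrm{RSS}(m)=O(N)$, then*
$$\hat\tau-\tau=4v^Tm/N+o_p(N^{-1/2}).$$
*The leading term has mean zero and at most the oracle variance.*

By (b) and Theorem 1(c), $\tau^w-\tau=O_p(d/N)$ under 1:1 allocation, provided that the effects are bounded and $d/N$ stays below a constant smaller than $1/2$. This order is unavoidable under exact balance. If the covariates are the indicators of $p$ individual patients, (1) gives those patients zero weight. Raising their effects by one then changes $\tau$ by $p/N$ and leaves $\hat\tau$ unchanged.

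### 3.3 Optimality under Equal Allocation

For covariates in general position, Cover's theorem[14] implies that nonzero balancing weights exist with vanishing probability when $r=1/2$ and $p/N\to\kappa>1/2$. The range of dimensions in Proposition 1(a) therefore cannot be enlarged under 1:1 allocation. The cost of two patients per covariate is also sharp throughout that range, as we prove in Appendix C.

**Theorem 2** (Two patients per covariate are necessary). *Let $r=1/2$ and $2\le p\le N/2$. There are a matrix $X$ with $p$ covariates and a positive integer $M\le N-2p+3\sqrt{p\log p}+1$ such that every exact balancing rule satisfies the following.*

*(a) If $E(v^Tm)^2\le V(m)$ for all $m$, then $E(S)\le(M+2)/4$.*

*(b) For some outcomes $Y(1)=Y(0)=m\in[0,1]^N$ with $\mathrm{RSS}(m)\le M/4$,*
$$E(\hat\tau^2)\ge\{\Pr(S>0)-p^{-2}\}/M.$$

Let $r=1/2$ and $p/N\to\kappa\in(0,1/2)$, and consider exact balancing rules with $\Pr(S>0)\to1$ uniformly in $X$. We can now identify the smallest constant $C$ for which such a rule achieves
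$$E(\hat\tau-\tau^w)^2\le C\,\frac{4\,\mathrm{RSS}(m)}{N^2}+o(N^{-1})$$
uniformly over covariates and outcomes in $[0,1]$. It is
$$C=(1-2\kappa)^{-2}.$$
POW attains this value, even with $B=1$, by Proposition 1(a) with $\delta=N^{-1/4}$. Conversely, Theorem 2(b) forces $CM/N^2+o(N^{-1})\ge\{1-o(1)\}/M$, which rules out any smaller value.

### 3.4 Interval Estimation

Chernoff's inequality and Theorem 1(b) give, for every fixed $m$ and $0<\alpha<1$,
$$\Pr\Big\{|v^Tm|>a\sqrt{2\log(2/\alpha)\,\mathrm{RSS}(m)}\Big\}\le\alpha. \tag{4}$$
If the effect is constant, then $Y-\tau Z=Y(0)$ is a fixed vector. Hence
$$\Big\{t:\ |v^T(Y-tZ)|\le a\sqrt{2\log(2/\alpha)\,\mathrm{RSS}(Y-tZ)}\Big\}$$
covers $\tau$ with probability at least $1-\alpha$, for every sample size and covariate matrix.

For heterogeneous effects, assume simple randomization and outcomes in $[0,1]$, so that $\mathrm{RSS}(m)\le N/4$. Then (3) and (4) show that $\hat\tau\pm(a/S)\sqrt{N\log(2/\alpha)/2}$ covers $\tau^w$ with probability at least $1-\alpha$. This interval is the whole line if $S=0$. Both procedures are conservative.

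## 4 Comparison with Logistic Overlap Weighting

Logistic OW is nonnegative, bounded and exactly balancing, so one might expect it to satisfy a version of Proposition 1. It does not, even if the constant is allowed to be large.

**Theorem 3** (Exact balance alone is not enough). *There are absolute constants $c>0$ and $p_0$ with the following property. For all $p\ge p_0$ and $N\ge4p$, there is a population of $N$ patients with $p$ covariates, a binary outcome and no treatment effect such that, under 1:1 allocation,*
$$E\big[(\hat\tau^{\mathrm{OW}})^2\,1\{\text{the logistic maximum likelihood estimate exists}\}\big]\ge\frac{c\sqrt p}{(\log p)^{5/2}}\cdot\frac1N.$$

In the same population, the unadjusted estimator and POW both have mean squared error $O(1/N)$. When $N=4p$, that of logistic OW is at least of order $N^{-1/2}$, up to logarithms. The indicator shows that the failure does not depend on how a divergent fit is handled.

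The example, given in Appendix D, contains a subgroup that is on the verge of separation. For some allocations, one covariate improves the fit in that subgroup so much that its coefficient moves far from zero. The coefficient is shared with the remaining patients, whose weights then create an imbalance in the outcome. The example is adversarial, and the bound comes from allocations of small probability. It does not contradict the good performance of OW in the simulations of Zeng et al.[4]

## 5 Discussion

Under independent assignment, nonnegative weights chosen without the outcomes can remove chance imbalance exactly and preserve the protection that randomization gives to all other variables. Under 1:1 allocation, the worst-case price is asymptotically two patients per covariate. The guarantee depends on how the weights are chosen, as Theorem 3 shows. With finite $B$ the weights use auxiliary random numbers, so the seed should be fixed in the analysis plan. Increasing $B$ reduces the dependence on the seed and preserves every bound in Theorem 1.

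The results have several limitations. First, under unequal allocation our bound charges $1/q$ patients per covariate, and we have not shown that this is optimal. Second, when effects are heterogeneous and $d$ is not small compared with $\sqrt N$, the difference between $\tau^w$ and the ATE can matter. The leave-one-out estimators[10,11] remain unbiased for the ATE in that setting, although they need not be nonnegative weightings. Third, we do not treat dependent assignments such as permuted blocks, and we do not claim a normal limit for arbitrary covariates. Finally, our comparisons are theoretical and concern the worst case. The relative performance of POW and OW in typical trials remains to be studied.

## Appendix

### A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $C$ be a closed convex set containing zero, and fix a coordinate $i$. Let $u^*$, $u^{\ge}$, $u^{\le}$ and $u^0$ be the projections of $y$ onto $C$, $C\cap\{u_i\ge0\}$, $C\cap\{u_i\le0\}$ and $C\cap\{u_i=0\}$, respectively. We claim that $(u^{\ge},u^{\le})$ is a permutation of $(u^*,u^0)$.

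By symmetry, assume $u_i^*\ge0$. Then $u^{\ge}=u^*$. If $u^{\le}_i<0$, then $u^{\le}$ would be a local, and hence the global, minimizer of $\|u-y\|^2$ over $C$. This contradicts $u_i^*\ge0$. So $u_i^{\le}=0$ and $u^{\le}=u^0$, which proves the claim.

Now condition on the constraints for all coordinates other than some $i\in J$. These constraints and $X^Tu=0$ define such a set $C$. By the claim, the law of the projection is unchanged if the fair choice between $u_i\ge0$ and $u_i\le0$ is replaced by a fair choice between no constraint and $u_i=0$. Make this replacement for each $i\in J$ in turn. The final feasible set is $\{u:X^Tu=0,\ u_i=0\text{ for }i\notin T\}$, whose orthogonal projector is $P_T$. ∎

**Proof of Theorem 1.** Since $X^Tv=0$, we may replace $m$ by $m-X\beta$ for any $\beta$. It therefore suffices to prove (a) and (b) with $\sum_ih_im_i^2$ and $\|m\|^2$ in place of $V(m)$ and $\mathrm{RSS}(m)$.

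*One replicate.* The $\varepsilon_i$ are independent, with
$$\Pr(\varepsilon_i=1)=\Pr(\varepsilon_i=-1)=h_i/a.$$
Given the retained set $J$, their nonzero values are independent uniform signs. Write $u^\pm=\Pi_{K(\varepsilon)}(\pm g)$. By Lemma 1 and the symmetry of $g$,
$$(J,\pm g,u^\pm)\ \overset{d}{=}\ (J,g,P_Tg) \tag{5}$$
for either choice of sign. Here $T\subseteq J$ includes patients independently with probabilities $h_i/a$, and $(J,T)$ is independent of $g$.

Put $y^\pm=2u^\pm\mp I_Jg$, so that $v=a(y^++y^-)/2$. By (5), each $m^Ty^\pm$ is distributed as $g^T(2P_T-I_J)m$. Since $P_TI_J=I_JP_T=P_T$, we have $(2P_T-I_J)^2=I_J$, and so $\|(2P_T-I_J)m\|=\|I_Jm\|$. Convexity gives
$$E(v^Tm)^2\le a^2E\|I_Jm\|^2=2a\sum_ih_im_i^2. \tag{6}$$

*Part (b).* Convexity and the inequality $E\exp(g^Tx)\le\exp(\|x\|^2/2)$ likewise give $E\exp(v^Tm)\le\exp(a^2\|m\|^2/2)$ for one replicate. Jensen's inequality extends this to every $B$.

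*Part (a).* Let $f(\varepsilon,g)=v^Tm$ for one replicate. Because $K(-\varepsilon)=-K(\varepsilon)$ and $\Pi_{-K}(g)=-\Pi_K(-g)$, we have $f(-\varepsilon,g)=-f(\varepsilon,g)$. Hence $Ef=0$ for all $m$, so $E(v)=0$.

Let $\varphi(Z)=E(f\mid Z)$. We bound $E\varphi^2$ by the smallest-eigenvalue argument familiar from Hoffman's ratio bound.[21] Put $Z'=Z-\varepsilon$. The pairs $(Z_i,Z_i')$ are independent and take values in $\{0,1\}^2$. Each pair is exchangeable, with correlation $\rho=1-1/a\in[-1,0)$. Exchanging $Z$ and $Z'$ changes the sign of $\varepsilon$, and hence of $f$. Therefore
$$2E\varphi^2=E[f\,\{\varphi(Z)-\varphi(Z')\}]. \tag{7}$$
Expand $\varphi$ in the orthonormal basis $\prod_{i\in A}(Z_i-e_i)/\sqrt{h_i}$, indexed by the subsets $A$ of patients, with coefficients $\varphi_A$. Since $\rho^k\ge\rho$ for all integers $k\ge0$,
$$E\{\varphi(Z)-\varphi(Z')\}^2=2\sum_A\varphi_A^2(1-\rho^{|A|})\le\frac2a\,E\varphi^2.$$
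The Cauchy–Schwarz inequality in (7), followed by (6), yields
$$E\varphi^2\le \frac{Ef^2}{2a}\le\sum_ih_im_i^2.$$
The average of $B$ replicates has second moment $(1-1/B)E\varphi^2+Ef^2/B$, which gives (a).

*Part (c).* For one replicate, $u^+$ and $u^-$ lie in the same orthant, so
$$S/a=\tfrac12(\|u^+\|_1+\|u^-\|_1)\ge\tfrac12\{g^Tu^++(-g)^Tu^-\}.$$
By (5), each term in braces is distributed as $Q=g^TP_Tg=|T|-\|H_Tg\|^2$. Put $\mu=E|T|=W/a$. Then $EQ=\mu-E\,\mathrm{tr}(H_T)\ge\mu-d$, which proves the bound on $E(S)$.

Let $0<t\le1/4$, and let $\zeta$ be an independent standard normal vector. Conditionally on $T$,
$$E\exp(t\|H_Tg\|^2)=E\exp(\sqrt{2t}\,g^TH_T\zeta)\le E\exp(t\|H_T\zeta\|^2)\le(1-2t)^{-d/2}\le e^{d(t+2t^2)}.$$
Also $Ee^{-t|T|}\le\exp\{\mu(-t+t^2/2)\}$. Jensen's inequality gives $Ee^{-tS/a}\le Ee^{-tQ}$ for every $B$. Hence
$$E\exp\{t(\mu-d-S/a)\}\le\exp\{t^2(\mu/2+2d)\}.$$
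The event in (c) is empty unless $s\le W-ad$. In that case $d\le\mu$ and $s\le W$, so the right side is at most $\exp(5\mu t^2/2)$. Markov's inequality with $t=s/(5W)$ completes the proof of (c).

*Part (d).* Let $\pi_i=E(w_iZ_i)\ge0$, which does not depend on $B$. Since $Ev_i=0$, also $\pi_i=E\{w_i(1-Z_i)\}$. Thus $E(v^TY)=\sum_i\pi_i\tau_i$ and $\sum_i\pi_i=E(S)\ge W-ad$. Finally, $\pi_i=E\{v_i(Z_i-e_i)\}$. For $B=\infty$, part (a) gives $Ev_i^2\le h_i$, so $\pi_i\le h_i$ by the Cauchy–Schwarz inequality. ∎

### B Proof of Proposition 1

*Part (a).* Put $h=r(1-r)=qa$. Then $W-ad=hN_*$ and $V(m)=h\,\mathrm{RSS}(m)$. By (3) and Theorem 1(a), the event $S>(1-\delta)hN_*$ contributes at most the first term of the bound. On its complement, use $|\hat\tau-\tau^w|\le2$ and Theorem 1(c) with $s=\delta hN_*$.

*Part (b).* Put $c_i=\tau_i-\tau$ and $L=\max_i|c_i|$. Since $\omega_i=w_i/2$ and $\sum_ic_i=0$,
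$$S(\tau^w-\tau)=\tfrac14\sum_ic_i(2w_i-1).$$
By Jensen's inequality it suffices to treat $B=1$. Then $2w_i-1=D_i^++D_i^-$, where $D_i^\pm=|u_i^\pm|-1\{\varepsilon_i=\pm g_i\}$. The vectors $D^+$ and $D^-$ have the same law, so it is enough to show that $E|\sum_ic_iD_i^+|\le3Ld$.

Let $x_i=g_iu_i^+$ and write
$$D_i^+=\big(|x_i|-1\{x_i>0\}\big)-\big(1\{\varepsilon_i=g_i\}-1\{x_i>0\}\big). \tag{8}$$
By (5), the vector $x$ is distributed as $(1\{i\in T\}-b_i)_i$, where $b_i=g_i(H_Tg)_i$. The $b_i$ vanish outside $T$, and $E\sum_ib_i^2\le d$.

The second bracket in (8) is nonnegative, because $x_i>0$ implies $\varepsilon_i=g_i$. As $E|T|=N/2$, its sum over $i$ has expectation
$$N/2-E\big(|T|-\#\{i:b_i\ge1\}\big)\le E\sum_ib_i^2\le d.$$
In the representation by $b$, the first bracket equals $-b_i+(2b_i-1)1\{b_i\ge1\}$, and the last term lies between $0$ and $b_i^2$. Finally, with $\Lambda=\mathrm{diag}(c)$,
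$$E\Big|\sum_ic_ib_i\Big|=E\big|(H_T\Lambda g)^TH_Tg\big|\le\{E\,\mathrm{tr}(\Lambda H_T\Lambda)\}^{1/2}\{E\,\mathrm{tr}(H_T)\}^{1/2}\le Ld.$$
The three contributions add to at most $3Ld$, as required.

For the asymptotic statement, Theorem 1(d) gives $E(S)\le N/4$. Together with the lower tail bound in Theorem 1(c), this implies $4S/N\to1$ in probability. Hence $\tau^w-\tau=o_p(N^{-1/2})$. The expansion and the variance bound now follow from (3) and Theorem 1(a). ∎

### C Proof of Theorem 2

Let $n=\max\{0,\lfloor2p-3\sqrt{p\log p}\rfloor\}$ and $M=N-n$. Take the covariates $i^k1\{i\le n\}$ for $k=0,\dots,p-1$.

Suppose that the sequence $Z_1,\dots,Z_n$ changes value at most $p-1$ times. Then some polynomial $\psi$ of degree at most $p-1$ has $(2Z_i-1)\psi(i)>0$ for all $i\le n$. Exact balance requires $\sum_{i\le n}w_i(2Z_i-1)\psi(i)=0$, which forces $w_1=\dots=w_n=0$. For $n\ge1$ the number of changes is binomial with parameters $n-1$ and $1/2$. Hoeffding's inequality therefore gives
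$$\Pr(w_i>0\text{ for some }i\le n)\le\exp\{-2(p-n/2)^2/n\}\le p^{-2}. \tag{9}$$
If $n=0$, the probability is zero.

*Part (a).* The hypothesis gives $Ev_i^2\le1/4$ for all $i$. Thus $E|v_i|\le1/2$ for $i>n$. For $i\le n$, (9) and the Cauchy–Schwarz inequality give $E|v_i|\le1/(2p)$. So $E(S)\le M/4+n/(4p)\le(M+2)/4$.

*Part (b).* Let $m_i=(1+s_i)/2$, where $s_i=0$ for $i\le n$ and the other $s_i$ are independent uniform signs. Then $\mathrm{RSS}(m)\le M/4$. When $S>0$ we have $\hat\tau=v^Ts/(2S)$, and the average of $\hat\tau^2$ over $s$ is $\sum_{i>n}v_i^2/(4S^2)$. If the first $n$ weights vanish, then $\sum_{i>n}|v_i|=2S$, and this average is at least $1/M$. By (9), the stated bound holds on average over $s$, and hence for some $s$. ∎

### D Proof of Theorem 3

Throughout, $p$ is large, and $c$ denotes positive absolute constants that may change from line to line. Put $D=p-1$, $n=2D+1$, $A=\{1,\dots,n\}$ and $\varepsilon_i=2Z_i-1$.

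Let $G$ be an $n\times D$ matrix whose first column consists of ones and whose other entries are independent standard normal. Let $\xi\in\mathbb R^n$ be standard normal. Take $G$, $\xi$ and $Z$ independent. We say that $G$ *separates* if $\varepsilon_iG_i^T\theta>0$ for some $\theta$ and all $i\in A$, and similarly for $(G,\xi)$. With $\lambda(x)=\log(1+e^{-x})$, define the convex profile loss
$$\ell(t)=\inf_\theta\sum_{i\in A}\lambda\{\varepsilon_i(G_i^T\theta+t\xi_i)\}.$$

*Step 1: one covariate is sometimes decisive.* Cover's theorem[14] concerns $n$ vectors in $\mathbb R^k$, any $k$ of which are linearly independent. It states that they separate uniform random signs with probability $2^{1-n}\sum_{j<k}\binom{n-1}{j}$. Its hypothesis holds almost surely for the rows of $G$ and of $(G,\xi)$. Hence $(G,\xi)$ separates while $G$ does not with probability $4^{-D}\binom{2D}{D}\ge1/(2\sqrt D)$.

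On this event, any separating vector gives $\xi$ a nonzero coefficient. Define
$$F_\delta=\{\text{there is }\theta\text{ with }\varepsilon_i(G_i^T\theta+\xi_i)>\delta\text{ for all }i\in A\}.$$
By the symmetry of $\xi$, the probability that $F_0$ holds and $G$ does not separate is at least $1/(4\sqrt D)$.

For $\delta>0$ we have $F_\delta\subseteq F_0$, and $F_\delta$ is the event $F_0$ with $\xi$ replaced by $\xi-\delta\varepsilon_A$. Given $(G,\varepsilon)$, this shift changes the law of $\xi$ by at most $\delta\sqrt n$ in total variation. Taking $\delta=n^{-2}$ gives $\Pr(F_0\setminus F_\delta)\le n^{-3/2}$. On $F_\delta$ we have $\ell(t)\le ne^{-t\delta}\le1$ for all $t\ge n^3$.

*Step 2: without separation, the loss is large.* Let $K=\{u\in\mathbb R^n:G^Tu=0,\ \varepsilon_iu_i\ge0\text{ for all }i\}$. Convexity and positivity of $\lambda$ give $\lambda(x)\ge k(\log2-x/2)$ for every $k\in[0,1]$. For nonzero $u\in K$, apply this with $k=|u_i|/\|u\|_\infty$ and $x=\varepsilon_iG_i^T\theta$, and sum over $i$. The linear terms cancel, leaving
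$$\ell(0)\ge(\log2)\,\|u\|_1/\|u\|_\infty. \tag{10}$$

Let $\zeta$ be an independent standard normal vector. By Lemma 1 applied to $G$, $\Pi_K(\zeta)$ is distributed as $P_T\zeta$. If $|T|\le D$, this vector is almost surely zero. Otherwise $|T|>n/2$. Given such a $T$, the vector is orthogonal to the constant vector on $T$, and its law is invariant under the orthogonal maps of $\mathbb R^T$ that fix the constant vector. Its direction is therefore that of $|T|$ standard normal variables centered at their mean. Standard normal tail bounds show that, with probability $1-O(1/n)$, the vector $\Pi_K(\zeta)$ is zero or satisfies $\|\cdot\|_1/\|\cdot\|_\infty\ge cn/\sqrt{\log n}$.

If $G$ does not separate, Gordan's theorem of the alternative gives a nonzero $u\in K$. Then $\Pi_K(\zeta)\ne0$ whenever $\zeta^Tu>0$, which has conditional probability $1/2$. Combining this with (10),
$$\Pr\{G\text{ does not separate, and }\ell(0)<cn/\sqrt{\log n}\}=O(1/n).$$

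*Step 3: choice of scale.* Since $|\lambda'|\le1$, we have $\ell(1/n)\ge\ell(0)-\|\xi\|_1/n$. Also $\|\xi\|_1\le2n$ with probability $1-O(1/n)$. By Steps 1 and 2, with probability at least $c/\sqrt n$, the matrix $G$ does not separate and
$$\ell(1/n)-\ell(t)\ge cn/\sqrt{\log n}\qquad\text{for all }t\ge n^3.$$
Cover $[1/n,n^3]$ by $O(\log n)$ intervals $[2^j/n,2^{j+1}/n]$. Across one of them, $\ell$ falls by at least $\Delta=cn/(\log n)^{3/2}$, where we may assume $\Delta\le n$. By the pigeonhole principle, there is a nonrandom $t_0>0$ for which the event
$$\mathcal E=\{G\text{ does not separate, and }\ell(t_0)-\ell(2t_0)\ge\Delta\}$$
has probability at least $c/(\sqrt n\log n)$. Put $\gamma=\sqrt{\Delta/N}/t_0$.

*Step 4: the population.* Divide the other $N-n$ patients into groups $C_0$ and $C_1$, of sizes $n_0,n_1\ge N/4$. The first $D$ covariates equal $G$ on $A$ and zero elsewhere. The last covariate equals $\xi$ on $A$, $\gamma$ on $C_1$ and zero on $C_0$. Both potential outcomes are the indicator of $C_1$.

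Let $z_0,z_1$ be the treated fractions in the two groups, and let $\mathcal F=\{1/4\le z_1\le z_0\le3/4\}$. This event is independent of $\mathcal E$. By the symmetry $Z\mapsto1-Z$, it has probability at least $1/4$ for large $p$.

On $\mathcal E\cap\mathcal F$ the maximum likelihood estimate exists. To see this, consider a coefficient vector whose linear predictor $\eta$ satisfies $\varepsilon_i\eta_i\ge0$ for all $i$. It suffices to show that this vector is zero. Both $C_0$ and $C_1$ contain patients from each arm, so the intercept and the last coefficient vanish. The remaining coefficients $\theta$ satisfy $\varepsilon_iG_i^T\theta\ge0$ on $A$. If $\theta\ne0$, at most $D-1$ of these inequalities are equalities, and the corresponding rows are linearly independent. A small perturbation of $\theta$ would then make all of them strict, contradicting $\mathcal E$.

*Step 5: the imbalance in the outcome.* Work on $\mathcal E\cap\mathcal F$. Let $v=Z-\hat e$, and let $\hat t$ be the fitted coefficient of the last covariate. The score equations give
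$$G^Tv_A=0,\qquad \sum_{i\notin A}v_i=0,\qquad \xi^Tv_A+\gamma\,v^TY=0.$$
On $A$, absorb the intercept into $\theta$. At the fit, the loss on $A$ has gradient $(-G^Tv_A,-\xi^Tv_A)=(0,\gamma\,v^TY)$ in $(\theta,t)$. By convexity, $\gamma\,v^TY$ is a subgradient of $\ell$ at $\hat t$.

If $\hat t\le t_0$, this subgradient is at most $\{\ell(2t_0)-\ell(t_0)\}/t_0\le-\Delta/t_0$. Hence $v^TY\le-\sqrt{\Delta N}$.

If $\hat t>t_0$, let $\hat e_{(0)}<\hat e_{(1)}$ be the fitted probabilities on $C_0$ and $C_1$. Their logits differ by $\gamma\hat t>\sqrt{\Delta/N}$. By the second score equation, the pooled treated fraction in the two groups lies between them, and this fraction is in $[1/4,3/4]$. Therefore $\hat e_{(1)}-\hat e_{(0)}\ge c\min(1,\gamma\hat t)\ge c\sqrt{\Delta/N}$. The same score equation gives
$$v^TY=\frac{n_0n_1}{n_0+n_1}\{(z_1-z_0)-(\hat e_{(1)}-\hat e_{(0)})\}\le-c\sqrt{\Delta N}.$$

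In both cases $(\hat\tau^{\mathrm{OW}})^2\ge c\Delta/N$, because $S\le N$. Averaged over $(G,\xi)$, the expectation in the theorem is therefore at least
$$\Pr(\mathcal E\cap\mathcal F)\,\frac{c\Delta}{N}\ge\frac{c\sqrt n}{N(\log n)^{5/2}}.$$
Some realization of $(G,\xi)$ does at least as badly as this average. Since $n=2p-1$, the theorem follows. ∎
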